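# Agnostic Learning of Halfspaces under Arbitrary Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning when the inputs are drawn from an unknown mixture of $k$ Gaussians in $\mathbb{R}^n$, with arbitrary weights, means and covariances and no separation. For every fixed $\epsilon$, we show that halfspaces can be learned with error $\mathrm{opt}+\epsilon$ in time polynomial in $n$, $k$ and the bit length of the parameters. By contrast, estimating such a mixture has statistical query complexity $n^{\Omega(k)}$. The guarantee extends to Boolean functions of a fixed number of halfspaces. It also extends to any input distribution within relative entropy $B$ of a mixture, at the price of a factor $e^{O(B)}$. The algorithm uses unlabeled data to split the input distribution into polynomially many pieces with nearly Gaussian low-order moments. The number of pieces is controlled by the deficit in the entropy power inequality. The same method applies to mixtures of product distributions on the hypercube whose probabilities are bounded away from zero.

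## 1 Introduction

Most efficient algorithms for learning with arbitrary label noise assume that the inputs follow a simple distribution. Halfspaces, for example, can be learned under a Gaussian with error $\mathrm{opt}+\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$ by polynomial regression [17]. With no assumption on the inputs, the problem is hard under standard lattice assumptions [21].

A natural intermediate case arises when the data comes from $k$ populations, each of them simple, and the learner is not told which one produced each point. Polynomial regression no longer suffices there. One component may be very thin and lie along the decision boundary while another is wide.

Blais, O'Donnell and Wimmer [3] treated mixtures of product distributions by first estimating the mixture with the algorithm of [15]. Gaussian mixtures can likewise be estimated in polynomial time for fixed $k$ [19, 2], and for growing $k$ when the components share a spherical covariance [12]. In general, however, this first step is too expensive. It has statistical query complexity $n^{\Omega(k)}$ for Gaussians [11] and $n^{\Omega(\log k)}$ for product distributions [8], and the Gaussian case is also cryptographically hard [7].

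Blanc, Lange, Strassle and Tan [5], improving on [4], showed how to avoid estimating the input distribution when its components lie on disjoint subcubes of codimension $d$, with an overhead of $n^{O(d)}$. Agnostic learners are also known for distributions that are smooth with respect to one standard Gaussian [10]. These results leave open whether learning under overlapping, differently shaped components can take time polynomial in $k$.

We answer this question positively for halfspaces. Under any mixture of $k$ Gaussians whose parameters have bit length $b$, our algorithm reaches error $\mathrm{opt}+\epsilon$ in time $(2nkb)^{C(\epsilon)}$ (Theorem 10). To our knowledge, no earlier algorithm for this problem was polynomial in both $n$ and $k$, for any fixed $\epsilon<1/2$. The mixture assumption can be relaxed: the input distribution need only be within relative entropy $O(\log nk)$ of a mixture. We also obtain polynomial time under mixtures of $k$ product distributions with probabilities bounded away from zero (Theorem 14).

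The algorithm does not recover the components. It draws a point and repeatedly conditions the input distribution on noisy one-bit questions about that point. A semidefinite program either certifies that the current distribution has nearly Gaussian moments, or finds a question that lowers an entropy potential in proportion to the information it reveals. The potential starts at $O(\log k)$, so polynomially many runs cover the input distribution.

Several ingredients come from earlier work. Splitting a measure so as to decrease an entropy functional, and then sampling the pieces, is the scheme of Austin's decomposition theorem [1]. Random reweighting at a small entropy cost is the principle of stochastic localization [14]. We use a polynomial version of the Borovkov–Utev characterization of the Gaussian [6], outlier removal in the manner of [13], and the link between moment matching and learning [16]. The pieces are merged by a form of the distribution weighted combination of Mansour, Mohri and Rostamizadeh [18], who also measure a target distribution by its divergence from a class of mixtures. The new elements are an affine invariant potential, and an efficient way to decrease it when the covariances of the components are unknown.

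Section 2 fixes the notation. Section 3 defines the potential, and Section 4 shows how to choose the questions. Section 5 gives the algorithm and its guarantees. Section 6 treats product distributions.

## 2 Preliminaries

### 2.1 Agnostic Learning Problem

The learner receives independent examples from a distribution on $\mathbb{R}^n\times\{0,1\}$ with input marginal $P$. We write $\mathrm{opt}$ for the infimum of the classification error over the concept class. The hypothesis returned need not belong to that class. Arithmetic operations on real numbers have unit cost.

Let $\mathcal{G}(n,k,b)$ be the set of mixtures $D=\sum_{i=1}^k\lambda_iD_i$, where $D_i=\mathcal{N}(\mu_i,\Sigma_i)$, $|\mu_i|\le 2^b$ and $2^{-b}I\preceq\Sigma_i\preceq 2^bI$, with $b\ge1$. Until Section 6, we assume that
$$\mathrm{KL}(P\|D)\le B\quad\text{for some }D\in\mathcal{G}(n,k,b).\tag{1}$$
Only $n,k,b,B$ are known to the learner. The case $B=0$ is that of an exact mixture. Condition (1) also follows from a bound $B$ on any Rényi divergence of order greater than one, and in particular from $P\le e^BD$.

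### 2.2 Entropy and Information

Logarithms are natural. We write $H$, $h$ and $I(\cdot\,;\cdot)$ for entropy, differential entropy and mutual information. We use the entropy power inequality in the following form [9]. If $X$ and $G$ are independent, with finite entropies and second moments, and $0<\eta<1$, then
$$h\big(\sqrt{1-\eta}\,X+\sqrt\eta\,G\big)\ge(1-\eta)h(X)+\eta\,h(G).\tag{2}$$
Let $\mathrm{kl}(u,v)$ be the relative entropy between $\pm1$ variables with means $u$ and $v$. For $|u|,|v|\le a<1$, Taylor's formula gives
$$\frac{(u-v)^2}{2}\le \mathrm{kl}(u,v)\le\frac{(u-v)^2}{2(1-a^2)}.\tag{3}$$

### 2.3 Moments and Polynomials

For $p(x)=\sum_{j=0}^t\langle T_j,x^{\otimes j}\rangle$ with symmetric tensors $T_j$, let $\|p\|^2=\sum_{j\ge1}\|T_j\|_F^2$. For a unit vector $w$, the norm of $g(w\cdot x)$ is thus the Euclidean norm of the nonconstant coefficients of $g$. A *unit polynomial* has degree at most $t$, no constant term, and norm one. It is bounded by $2R^t$ on the ball of radius $R\ge2$.

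**Definition 1** *A distribution $Q$ is $(d,\kappa)$-Gaussian if there is an invertible affine map $A$ such that, for every unit vector $w$, the first $d$ moments of $w\cdot AX$ under $Q$ are within $\kappa$ of those of $\mathcal{N}(0,1)$.*

**Lemma 2** *For any $\epsilon\in(0,1)$, there are $d=O(\epsilon^{-2})$ and $\kappa=2^{-O(d)}$ such that, if $Q$ is $(d,\kappa)$-Gaussian, every halfspace $f$ admits a polynomial $p$ of degree at most $d$ with $\mathrm{E}_Q|f-p|\le2\epsilon$.*

**Proof:** The indicator of any half-line lies between two polynomials $p_-\le p_+$ of degree $d=O(\epsilon^{-2})$ whose difference $e$ has mean at most $\epsilon$ under $\mathcal{N}(0,1)$. This is the Chebyshev–Markov–Stieltjes construction, together with the $O(d^{-1/2})$ bound on the Gauss–Hermite weights [20].

Since $e\ge0$, we have $\int_{-1}^1|e|=O(\epsilon)$. Expanding $e$ in Legendre polynomials shows that the absolute values of its coefficients sum to at most $2^{O(d)}\epsilon$. Write $f$ as a threshold of $z=w\cdot Ax$. Then $\mathrm{E}_Q|f-p_-(z)|\le\mathrm{E}_Q\,e(z)\le\epsilon+2^{O(d)}\epsilon\kappa$. ∎

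## 3 Entropy Deficit

This section defines the potential and bounds its change under conditioning. The algorithm never computes it.

### 3.1 Definition of the Potential

Fix $\eta\in(0,1/3]$. Let $X$ have a density $f$ with finite entropy and second moments, and let $G_\Sigma\sim\mathcal{N}(0,\Sigma)$ be independent of $X$. Define
$$\varphi(f,\Sigma)=h\big(\sqrt{1-\eta}\,X+\sqrt\eta\,G_\Sigma\big)-(1-\eta)h(X)-\eta\,h(G_\Sigma),\qquad\varphi(f)=\inf_{\Sigma\succ0}\varphi(f,\Sigma).$$
The deficit $\varphi(f)$ is invariant under invertible affine maps of $X$.

**Lemma 3** *For any nondegenerate Gaussian $\Phi$, $0\le\varphi(f)\le\mathrm{KL}(f\|\Phi)$. Moreover, the infimum defining $\varphi(f)$ can be restricted to $\Sigma\preceq\mathrm{Cov}(f)$.*

**Proof:** The lower bound is (2). For the upper bound, take $\Sigma=\mathrm{Cov}(f)$. Gaussians maximize entropy for a given covariance, so $\varphi(f,\Sigma)\le h(G_\Sigma)-h(X)$. The right-hand side is the minimum of $\mathrm{KL}(f\|\Phi)$ over Gaussians $\Phi$.

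For the last claim, choose coordinates in which $\mathrm{Cov}(f)=I$ and $\Sigma=\mathrm{diag}(s_j)$. Let $\Sigma'=\mathrm{diag}(\min(s_j,1))$, and let $Z$ and $Z'$ be the sums appearing in $\varphi(f,\Sigma)$ and $\varphi(f,\Sigma')$. We can write $Z=Z'+E$, where $E$ is independent of $Z'$ and has independent Gaussian coordinates of variance $\eta(s_j-1)_+$. When $s_j>1$, the variance of $Z'_j$ is one. Thus,
$$h(Z)-h(Z')=I(E;Z)\ge\sum_{s_j>1}I(E_j;Z_j)\ge\frac12\sum_{s_j>1}\log\big(1+\eta(s_j-1)\big)\ge\frac\eta2\sum_{s_j>1}\log s_j.$$
The three inequalities use the independence of the $E_j$, the error of the best linear estimate of $E_j$ from $Z_j$, and the concavity of the logarithm. The last expression equals $\eta\,(h(G_\Sigma)-h(G_{\Sigma'}))$. Hence $\varphi(f,\Sigma')\le\varphi(f,\Sigma)$. ∎

Attach to each point $x$ a hidden label $J$, with $\Pr[J=i\mid x]=\lambda_iD_i(x)/D(x)$. Let $Q$ be any distribution with $dQ/dP$ bounded, and let $Q_i$ be the law of $X\sim Q$ given $J=i$. Each $Q_i$ of positive weight has finite relative entropy to $D_i$, and therefore finite entropy and second moments. The *potential* of $Q$ is
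$$\Psi(Q)=\mathrm{E}\,\varphi(Q_J)+2H(J)\ \ge0.$$
By the chain rule, $\mathrm{E}\,\mathrm{KL}(P_J\|D_J)\le\mathrm{KL}(P\|D)$. Lemma 3 then gives
$$\Psi(P)\le B+2\log k.\tag{4}$$

### 3.2 Effect of a Question

A *question* is a binary random variable $U$ generated from $X$ alone. We denote by $Q^U$ the law of $X$ given $U$.

Given $J$, let $X,X',Y$ be independent, with $X,X'\sim Q_J$ and $Y\sim\mathcal{N}(0,\mathrm{E}[XX^\top\mid J])$. With $\sigma^2=\eta/(1-\eta)$, define the *gain* of a polynomial $p$ by
$$\Gamma(p)=\mathrm{Cov}\big(p(X),p(X')\big)+\eta(1-\eta)\mathrm{Var}\,p(X)-(1+\eta)\,\mathrm{E}\big(p(X+\sigma Y)-p(X)\big)^2.$$

**Lemma 4** *Every question satisfies $\mathrm{E}\,\Psi(Q^U)\le\Psi(Q)+H(U)$. If $U\in\{\pm1\}$ and $\mathrm{E}[U\mid X]=\gamma p(X)$, with $|\gamma p|\le\eta$ on the support of $Q$, then*
$$\mathrm{E}\,\Psi(Q^U)\le\Psi(Q)-\frac{\gamma^2}{2}\Gamma(p)-\frac{\eta^2}{2}I(U;X).$$

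**Proof:** Fix matrices $0\prec S_i\preceq\mathrm{Cov}(Q_i)$, and let $Z=\sqrt{1-\eta}\,X+\sqrt\eta\,G_{S_J}$. On average, conditioning on $U$ changes $\mathrm{E}\,\varphi(Q_J,S_J)$ by
$$-I(U;Z\mid J)+(1-\eta)I(U;X\mid J)=I(U;X\mid J,Z)-\eta I(U;X)+\eta I(U;J),$$
and it decreases $2H(J)$ by $2I(U;J)$.

The variable $X+\sigma Y$ can be generated from $(J,Z)$ by rescaling and adding independent noise. Thus $I(U;X\mid J,Z)\le I(U;X\mid J,X+\sigma Y)$. By Lemma 3, the values $\varphi(Q_i,S_i)$ can be made arbitrarily close to $\varphi(Q_i)$. It follows that
$$\mathrm{E}\,\Psi(Q^U)-\Psi(Q)\le I(U;X\mid J,X+\sigma Y)-\eta I(U;X)-I(U;J).\tag{5}$$
The right-hand side is at most $H(U)$, which proves the first claim.

For the second, predict the mean of $U$ by $\gamma p(X+\sigma Y)$ clipped to $[-\eta,\eta]$. Clipping can only reduce the distance to $\gamma p(X)$. Since $1/(1-\eta^2)\le1+\eta$, (3) gives
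$$I(U;X\mid J,X+\sigma Y)\le\frac{\gamma^2}{2}(1+\eta)\,\mathrm{E}\big(p(X+\sigma Y)-p(X)\big)^2.$$
It also gives
$$I(U;X)\ge\frac{\gamma^2}2\mathrm{Var}\,p(X),\qquad I(U;J)\ge\frac{\gamma^2}2\mathrm{Var}\,\mathrm{E}[p(X)\mid J]=\frac{\gamma^2}2\mathrm{Cov}\big(p(X),p(X')\big).$$
Substituting in (5), with $\eta=\eta(1-\eta)+\eta^2$, completes the proof. ∎

## 4 Choice of the Questions

The gain depends on the hidden label, so it cannot be estimated directly. This section shows how to find a question with positive gain under *every* joint law of $(X,X',Y)$ compatible with the observed moments, unless those moments are nearly Gaussian.

Fix $d\ge2$, and let $t$ be the least power of two with $t\ge2d$. In this section, $C$ denotes a quantity that depends only on $t$, is at most $\exp(O(t^2))$, and may change from line to line. We assume that $\eta\le1/C$.

We also assume that $Q$ is supported in the ball of radius $R\ge2$, and that we are given symmetric tensors $\widehat m_j$ with
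$$\|\widehat m_j-\mathrm{E}_QX^{\otimes j}\|_F\le\xi:=\frac{\eta^2}{200R}\quad(j\le2t),\qquad|\widehat m_1|\le\eta,\qquad\|\widehat m_2-I\|_{\mathrm{op}}\le\eta.\tag{6}$$

### 4.1 Semidefinite Relaxation

A linear functional $\widetilde{\mathrm{E}}$ on the polynomials of degree at most $2t$ in $(x,x',y)\in\mathbb{R}^{3n}$ is *feasible* if:

1. $\widetilde{\mathrm{E}}1=1$, and $\widetilde{\mathrm{E}}q^2\ge0$ whenever $\deg q\le t$.
2. $\widetilde{\mathrm{E}}$ is invariant under exchanging $x$ and $x'$, and $\widetilde{\mathrm{E}}[p(x)p(x')]\ge0$ whenever $\deg p\le t$.
3. $\widetilde{\mathrm{E}}[y_i\,r(x,y)]=\sum_j\widetilde{\mathrm{E}}[x'_ix'_j\,\partial_{y_j}r(x,y)]$ for all $i$, whenever $\deg r\le2t-1$.
4. $\|\widetilde{\mathrm{E}}x^{\otimes j}-\widehat m_j\|_F\le\eta$ for $j\le2t$, and $\widetilde{\mathrm{E}}$ is at most $(2tR)^{2t}$ in absolute value on each monomial.

The true expectation over $(X,X',Y)$ is feasible. In particular, condition 3 is Gaussian integration by parts, conditionally on $J$.

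Let $\Gamma_{\widetilde{\mathrm{E}}}(p)$ be the gain computed with $\widetilde{\mathrm{E}}$ in place of the true expectation.

**Lemma 5** *In time $\mathrm{poly}((ntR)^t,1/\eta)$, one can either find a distribution over unit polynomials with $\mathrm{E}_p\Gamma(p)\ge\eta^2$, or correctly declare that some feasible $\widetilde{\mathrm{E}}$ satisfies*
$$\Gamma_{\widetilde{\mathrm{E}}}(p)\le3\eta^2\|p\|^2\quad\text{whenever }\deg p\le t.\tag{7}$$

**Proof:** Let $\widehat m(p)$ be the mean of $p$ computed from the $\widehat m_j$, and let $\bar p=p-\widehat m(p)$. The expression
$$\widehat\Gamma_{\widetilde{\mathrm{E}}}(p)=\widetilde{\mathrm{E}}\Big[\bar p(x)\bar p(x')+\eta(1-\eta)\bar p(x)^2-(1+\eta)\big(p(x+\sigma y)-p(x)\big)^2\Big]$$
is linear in $\widetilde{\mathrm{E}}$ and quadratic in $p$. It exceeds $\Gamma_{\widetilde{\mathrm{E}}}(p)$ by $(1+\eta-\eta^2)(\widetilde{\mathrm{E}}\bar p)^2$. For the true expectation and a unit polynomial, this excess is at most $2t\xi^2\le\eta^2$.

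View $\widehat\Gamma_{\widetilde{\mathrm{E}}}$ as a matrix in an orthonormal basis for $\|\cdot\|$. By the minimax theorem,
$$\min_{\widetilde{\mathrm{E}}\text{ feasible}}\lambda_{\max}\big(\widehat\Gamma_{\widetilde{\mathrm{E}}}\big)=\max_{\Theta\succeq0,\ \mathrm{tr}\,\Theta=1}\ \min_{\widetilde{\mathrm{E}}\text{ feasible}}\big\langle\Theta,\widehat\Gamma_{\widetilde{\mathrm{E}}}\big\rangle.$$
We solve this semidefinite program to accuracy $\eta^2/4$.[^1] Either its value is at most $3\eta^2$, which implies (7), or we obtain a matrix $\Theta$ of value at least $2\eta^2$. In the second case, draw $p$ from an orthonormal eigenbasis of $\Theta$, with the eigenvalues as probabilities. Since the true expectation is feasible, $\mathrm{E}_p\Gamma(p)\ge\eta^2$. ∎

[^1]: The ellipsoid method applies because the feasible set is bounded and contains a ball of radius $2^{-\mathrm{poly}}$ within its equality constraints. To see this, mix the true law with a small multiple of the law in which $\mu\sim\mathcal{N}(0,I)$ and, given $\mu$, the variables $X,X'\sim\mathcal{N}(\mu,I)$ and $Y\sim\mathcal{N}(0,I+\mu\mu^\top)$ are independent. For that law, the matrices in conditions 1 and 2 are integral and positive definite.

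### 4.2 Stopping Condition

The next lemma shows that no further question is needed in the second case of Lemma 5.

**Lemma 6** *If (7) holds for some feasible $\widetilde{\mathrm{E}}$, then $Q$ is $(d,C\eta^{1/4})$-Gaussian.*

**Proof:** Fix a unit vector $w$. Write $z=w\cdot x$, $z'=w\cdot x'$, $v=w\cdot y$ and $m_j=\widetilde{\mathrm{E}}z^j$. Then $|m_1|\le2\eta$ and $|m_2-1|\le2\eta$. For a univariate polynomial $g$ of degree at most $t$, let
$$V(g)=\widetilde{\mathrm{E}}g(z)^2-(\widetilde{\mathrm{E}}g(z))^2,\qquad K(g)=\widetilde{\mathrm{E}}[g(z)g(z')]-(\widetilde{\mathrm{E}}g(z))^2.$$
Conditions 1 and 2 give $0\le K(g)\le V(g)$. Inequality (7) and condition 3 become
$$K(g)+\eta(1-\eta)V(g)\le(1+\eta)\,\widetilde{\mathrm{E}}\big(g(z+\sigma v)-g(z)\big)^2+3\eta^2\|g\|^2,\tag{8}$$
$$\widetilde{\mathrm{E}}[v\,r(z,v)]=\widetilde{\mathrm{E}}[z'^2\,\partial_vr(z,v)].\tag{9}$$
Nonnegative univariate polynomials and nonnegative homogeneous polynomials in two variables are sums of squares. We may therefore apply $\widetilde{\mathrm{E}}$ to inequalities of these two kinds.

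*Step 1: moments of the noise.* Let $s$ be even, with $2\le s\le t$. Applying (9), the symmetry in $x,x'$, and (9) again gives
$$\widetilde{\mathrm{E}}v^{2s}=(2s-1)(2s-3)\,\widetilde{\mathrm{E}}[z^2z'^2v^{2s-4}].$$
For all real $\alpha,\beta$, we have $4s^2\alpha^2\beta^{s-2}\le\frac12\beta^s+(8s^2)^{s/2}\alpha^s$, as is seen by comparing $\beta^2$ with $8s^2\alpha^2$. Taking $\alpha=zz'$ and $\beta=v^2$ yields
$$\widetilde{\mathrm{E}}v^{2s}\le s^{O(s)}\big(K(z^s)+m_s^2\big).\tag{10}$$

*Step 2: all moments are bounded.* Comparing $|z|$ with $8s|v|$ shows that
$$\big((z+\sigma v)^s-z^s\big)^2\le\sigma^2s^2v^2(|z|+|v|)^{2s-2}\le\sigma^2\big(z^{2s}/16+(9s)^{2s}v^{2s}\big).$$
The two ends are homogeneous polynomials in $(z,v)$. Insert this bound and (10) in (8), use $(1+\eta)\sigma^2\le2\eta$, and divide by $\eta$:
$$\frac{K(z^s)}\eta+\frac{m_{2s}-m_s^2}2\le\frac{m_{2s}}8+s^{O(s)}\big(K(z^s)+m_s^2\big)+1.$$
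Since $\eta\le1/C$ and $K(z^s)\ge0$, the terms in $K$ can be dropped. Hence $m_{2s}\le s^{O(s)}(m_s^2+1)$. Iterating over $s=2,4,8,\dots,t$ gives $m_{2t}\le C$, and then $\widetilde{\mathrm{E}}v^{2t}\le C$ by (10). The lower moments of $z$ and $v$ are also at most $C$ in absolute value, because $\pm z^j\le1+z^{2t}$ for $j\le 2t$. By the Cauchy–Schwarz inequality, $|\widetilde{\mathrm{E}}z^iv^j|\le C$ for $i,j\le t$.

*Step 3: a Poincaré inequality.* Taking $g=z^2$ in (8) now gives $K(z^2)\le C\eta$. Let $\deg g\le d$ and $\|g\|\le2$. By Taylor expansion and (9),
$$\widetilde{\mathrm{E}}\big(g(z+\sigma v)-g(z)\big)^2\le\sigma^2\,\widetilde{\mathrm{E}}[g'(z)^2v^2]+C\sigma^3=\sigma^2\,\widetilde{\mathrm{E}}[g'(z)^2z'^2]+C\sigma^3.$$
The polynomial $g'^2$ has degree at most $t$. The Cauchy–Schwarz inequality for the positive semidefinite form $K$ gives
$$\widetilde{\mathrm{E}}[g'(z)^2z'^2]\le m_2\,\widetilde{\mathrm{E}}g'(z)^2+\sqrt{K(g'^2)K(z^2)}\le\widetilde{\mathrm{E}}g'(z)^2+C\sqrt\eta.$$
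Substituting in (8) and dividing by $\eta$, we obtain
$$V(g)\le\widetilde{\mathrm{E}}g'(z)^2+C\sqrt\eta.\tag{11}$$

*Step 4: the Gaussian recursion.* Let $g=z+az^j$, with $2\le j\le d$ and $a=\pm\eta^{1/4}$. Then
$$V(g)\ge1+2a\,m_{j+1}-C\eta,\qquad\widetilde{\mathrm{E}}g'(z)^2\le1+2aj\,m_{j-1}+Ca^2.$$
Using (11) with both signs of $a$ gives $|m_{j+1}-j\,m_{j-1}|\le C\eta^{1/4}$. The moments of $\mathcal{N}(0,1)$ satisfy this recursion exactly. By induction, $m_1,\dots,m_d$ are within $C\eta^{1/4}$ of them. Finally, $|m_j-\mathrm{E}_Q(w\cdot X)^j|\le\eta+\xi$ by condition 4 and (6). ∎

## 5 Learning Guarantees

### 5.1 Decomposition of the Input Distribution

We now describe a randomized procedure that returns one piece of $P$. Given $d,\kappa,\epsilon$, choose $\eta=(\kappa/C)^4$, so that Lemma 6 yields a $(d,\kappa)$-Gaussian distribution. Below, $O_*$ hides factors polynomial in $t$ and $1/\eta$. Let $C_0=O_*(1/\epsilon)$ be sufficiently large, and set
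$$N=\lceil n+b+B+\log k+C_0\rceil,\qquad R=N^2,\qquad T=N^{4t+2},\qquad W=(kNe^B)^{C_0},\qquad\gamma=\frac{\eta}{2R^t}.$$

The procedure draws a *seed* $X\sim P$. It maintains a weight function $\ell$, initially $1$, and an affine map $A$, initially $x\mapsto2^{-b}x$. We denote by $Q$ the distribution proportional to $\ell P$. All estimates use fresh samples from $P$. The following round is repeated, and the procedure aborts if it has not returned after $T$ rounds.

1. **Normalize.** Estimate $\mathrm{E}_P\ell$ within a factor of two, and divide $\ell$ by the estimate.
2. **Trim.** Let $E=\{x:|Ax|\le R,\ \ell(x)\le W\}$. If $X\notin E$, abort. Otherwise multiply $\ell$ by $1_E$, and abort if $\log|\det A|>N^3$.
3. **Estimate.** Draw points $x$ from $Q$ by rejection sampling. Compute the empirical moment tensors $\widehat m_j$ of $Ax$, for $j\le2t$, to accuracy $\xi$.
4. **Rescale.** If $|\widehat m_1|>\eta$ or $\|\widehat m_2-I\|_{\mathrm{op}}>\eta$, let $S=(I+\widehat m_2-\widehat m_1\widehat m_1^\top)/2$, replace $A$ by $x\mapsto S^{-1/2}(Ax-\widehat m_1)$, and go to the next round.
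5. **Ask.** Apply Lemma 5 in the coordinates $Ax$. If it declares (7), return $\ell$. Otherwise draw $p$, draw $U\in\{\pm1\}$ with mean $\gamma p(AX)$, and multiply $\ell(x)$ by $1+U\gamma p(Ax)$.

**Theorem 7** *Assume (1). For some $\Lambda=(2nkb\,e^B)^{O_*(\mathrm{poly}(1/\epsilon))}$, the procedure runs in time $\Lambda$ and its output can be evaluated in time $\Lambda$. There is an event $\mathcal{S}$ of probability at least $1-\epsilon$ on which the procedure returns, $Q$ is $(d,\kappa)$-Gaussian, and $dQ/dP\le\Lambda$. Moreover, for $P$-almost every $x$,*
$$\mathrm{E}\Big[1_{\mathcal{S}}\,\frac{dQ}{dP}(x)\Big]\le1.\tag{12}$$

**Proof:** Let the *transcript* consist of the fresh samples, the procedure's own random choices, and the answers to the questions about the seed in steps 2 and 5. By Bayes' rule, $Q$ is always the law of the seed given the transcript so far. When the seed is rejected in step 2, we let $Q$ denote its law given that rejection as well.

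*Estimation.* Call it an *accident* if an estimate fails to reach its stated accuracy, or if the seed survives a trim with $Q(E)<T^{-2}$. Accidents are determined by the transcript. For the analysis, we end the run at the first one.

Before any accident, $\ell\le2W$ and $\mathrm{E}_P\ell\ge1/(4T^2)$ whenever an estimate is made. By Hoeffding's inequality, a fixed budget of $\mathrm{poly}(W,T,1/\eta)$ samples makes the estimates of a round accurate with probability at least $1-T^{-2}$. Accidents thus have total probability at most $2/T$. The time bounds follow, since $\ell$ is a product of $O(T)$ explicit factors.

*Information.* A trim that rejects with probability $\beta$ is a question of entropy at most $\beta(\log T+1)+1/T$. The expected sum of these probabilities over the run is the probability of a rejection, so it is at most one. The trims therefore have total expected entropy at most $\log T+2$.

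Let $\nu$ be the expected number of questions asked in step 5. Let $I_5$ be the expected sum of their mutual informations with the seed, given the preceding transcript. Summing Lemma 4 over the run, and using Lemma 5, (4) and $\Psi\ge0$, gives
$$\frac{\eta^2}2\big(\gamma^2\nu+I_5\big)\le B+2\log k+\log T+2.\tag{13}$$
Hence $\nu=O_*(N^{4t+1})$. By the chain rule, the mutual information between the seed and the whole transcript satisfies
$$\mathcal{I}:=\mathrm{E}\,\mathrm{KL}(Q_{\mathrm{end}}\|P)\le I_5+\log T+2=O_*(B+\log k+\log N),\tag{14}$$
where $Q_{\mathrm{end}}$ is the final value of $Q$.

*Rescaling.* Consider the random variable $F=|AX|^2+4N^3-2\log|\det A|$, set to zero once the seed is rejected. Since $S\succeq I/2$, a rescaling increases $\log|\det A|$ by at most $n$. Hence $\log|\det A|\le2N^3$ at all times, and $F\ge|AX|^2$ before rejection. Initially, the variational formula for relative entropy gives
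$$\mathrm{E}_P|2^{-b}X|^2\le8\big(B+\log\mathrm{E}_D\,e^{|2^{-b}X|^2/8}\big)\le8(B+n),$$
so that $\mathrm{E}F\le5N^3$.

Step 5 does not change $F$. Step 4 changes it by the value at $x=AX$ of
$$|S^{-1/2}(x-\widehat m_1)|^2-|x|^2+\log\det S.$$
Let $c_j\ge0$ be the eigenvalues of $\widehat m_2-\widehat m_1\widehat m_1^\top$. The empirical mean of this quadratic function is
$$-|\widehat m_1|^2+\sum_j\Big(\frac{2c_j}{1+c_j}-c_j+\log\frac{1+c_j}2\Big)\le-|\widehat m_1|^2-\sum_j\frac{(1-c_j)^2}{2(1+c_j)}\le-\frac{\eta^2}{20}.$$
The first inequality uses $\log s\le s-1$. The second holds because either $|\widehat m_1|>\eta$ or some $|c_j-1|>\eta/2$. The true mean differs from the empirical one by at most $(\sqrt n+4R)\xi\le\eta^2/40$.

Each rescaling thus lowers the conditional expectation of $F$ by at least $\eta^2/40$. The expected number of rescalings is therefore $O_*(N^3)$.

*Failure.* There are four ways to abort.

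- The seed is rejected with $|AX|>R$. This lowers $F$ by at least $R^2$, so it has probability at most $5N^3/R^2=5/N$.
- The seed is rejected with $\ell(X)>W$. Then $(dQ_{\mathrm{end}}/dP)(X)>W/2$. The positive part of $\log(dQ_{\mathrm{end}}/dP)(X)$ has mean at most $\mathcal{I}+1$. By (14), this case has probability at most $(\mathcal{I}+1)/\log(W/2)\le\epsilon/2$.
- We have $\log|\det A|>N^3$. Then $Q_{\mathrm{end}}$ is supported on a set of $D$-measure at most $2^{nb/2}(2R)^ne^{-N^3}\le e^{-N^3/2}$, so $\mathrm{KL}(Q_{\mathrm{end}}\|D)\ge N^3/2$. Since $\mathrm{E}\,\mathrm{KL}(Q_{\mathrm{end}}\|D)\le\mathcal{I}+B$, this has probability $O_*(N^{-2})$.
- All $T$ rounds are used. Each of them contains a rescaling or a question of step 5, so this has probability $O_*(N^{4t+1})/T=O_*(1/N)$.

Let $\mathcal{S}$ be the event that the procedure returns with no accident. By the choice of $C_0$, it has probability at least $1-\epsilon$. On this event, Lemma 6 applies and $dQ/dP\le2WT^2$. Finally, (12) holds because the average of $Q_{\mathrm{end}}$ over transcripts is $P$. ∎

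### 5.2 Combination of the Pieces

Run the procedure $M=\lceil\Lambda/\epsilon^2\rceil$ times independently. Let $\mathcal{V}$ be the span of the functions $\ell_r(x)p(x)$, where $\ell_r$ ranges over the outputs and $\deg p\le d$. This space has dimension at most $M(n+1)^d$ and is built from unlabeled data only.

**Lemma 8** *With probability at least $0.9$, the following holds for all $f:\mathbb{R}^n\to[0,1]$ simultaneously. If $f$ is within $2\epsilon$ of a polynomial of degree at most $d$ in $L_1(Q)$ for every $(d,\kappa)$-Gaussian $Q$, then $\mathrm{E}_P|f-g|\le22\epsilon$ for some $g\in\mathcal{V}$.*

**Proof:** Let $\rho_r=1_{\mathcal{S}_r}\,dQ_r/dP$ for the $r$-th run, and let $\bar\rho=\frac1M\sum_r\rho_r$. By Theorem 7, the function $x\mapsto\mathrm{E}\rho_r(x)$ is at most one and has mean at least $1-\epsilon$ under $P$. Also, $\mathrm{E}\,\mathrm{E}_P\rho_r^2\le\Lambda$. Therefore,
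$$\mathrm{E}\,\mathrm{E}_P|\bar\rho-1|\le\epsilon+\sqrt{\Lambda/M}\le2\epsilon.$$
By Markov's inequality, $\mathrm{E}_P|\bar\rho-1|\le20\epsilon$ with probability at least $0.9$.

For each successful run, let $p_r$ approximate $f$ under $Q_r$. The combination $g=\frac1M\sum_r\rho_rp_r$ belongs to $\mathcal{V}$, and
$$\mathrm{E}_P|g-f|\le\frac1M\sum_r\mathrm{E}_P\big[\rho_r|p_r-f|\big]+\mathrm{E}_P|\bar\rho-1|\le22\epsilon.\qquad∎$$

The last step is the $L_1$ regression algorithm of [17]. We recall its analysis for a general space of functions.

**Lemma 9 ([17])** *Suppose that every concept is within $\epsilon'$ of $\mathcal{V}$ in $L_1(P)$. Then $\mathrm{poly}(\dim\mathcal{V},1/\epsilon')$ labeled examples and one linear program yield a hypothesis with error at most $\mathrm{opt}+13\epsilon'$, with probability at least $0.8$.*

**Proof:** Let $\widehat g\in\mathcal{V}$ minimize the empirical mean of $|y-\widehat g(x)|$, where $y$ is the label. Return the threshold of $\widehat g$ with the least empirical error. A threshold drawn uniformly from $[0,1]$ errs on $(x,y)$ with probability at most $|y-\widehat g(x)|$.

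Take a concept $f$ with error at most $\mathrm{opt}+\epsilon'$, and its approximation $g\in\mathcal{V}$. The empirical error of the hypothesis is at most that of $f$ plus the empirical mean of $|f-g|$. That mean is at most $10\epsilon'$ with probability at least $0.9$. Hoeffding's inequality for $f$ and the VC bound for linear thresholds account for the remaining $2\epsilon'$. ∎

We can now state the main result.

**Theorem 10** *For any $\epsilon\in(0,1)$, there is an algorithm that, for any input distribution satisfying (1) and any labels, returns with probability at least $2/3$ a hypothesis with error at most $\mathrm{opt}+\epsilon$ relative to the class of halfspaces. Its time and sample complexity are*
$$(2nkb\,e^B)^{C(\epsilon)},\qquad C(\epsilon)=\exp\big(O(\epsilon^{-4})\big).$$

**Proof:** Combine Lemmas 2, 8 and 9, with $\epsilon/300$ in place of $\epsilon$. Here $t=O(\epsilon^{-2})$ and $1/\eta=\exp(O(t^2))$, so Theorem 7 gives the stated exponent. ∎

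The confidence can be raised in the usual way, by repetition and validation.

**Corollary 11** *Theorem 10 also holds for Boolean functions of $m$ halfspaces, with an exponent that depends only on $m$ and $\epsilon$.*

**Proof:** Only Lemma 2 needs to be extended. In the coordinates $Ax$, the concept depends on an orthogonal projection of dimension at most $m$. In that dimension, it has sandwiching polynomials with gap at most $\epsilon$ under the standard Gaussian, of a degree $d$ that depends only on $m$ and $\epsilon$ [16].

Powers of linear forms span the polynomials of degree at most $d$ in $m$ variables, and all norms on that space are equivalent. The mean of the gap under a $(d,\kappa)$-Gaussian distribution is therefore at most $2\epsilon$, for some $\kappa=\kappa(m,\epsilon)$. ∎

## 6 Mixtures of Product Distributions

This section considers a mixture $P$ of $k$ product distributions on $\{\pm1\}^n$. We call it *$c$-bounded* if, in every component, every coordinate takes each value with probability at least $c$. Such mixtures still contain noisy parities on $\log k$ hidden coordinates.

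We say that $Q$ is *$t$-concentrated* if, for every unit vector $w$, the variable $z=w\cdot X-\mathrm{E}_Q[w\cdot X]$ satisfies $\|z\|_j\le10j$ for $1\le j\le2t$. Here $\|\cdot\|_j$ is the $L_j$ norm, and $t$ is a power of two.

**Lemma 12** *For any mixture of $k$ product distributions, Theorem 7 holds with "$t$-concentrated" in place of "$(d,\kappa)$-Gaussian" and with $\Lambda=(2nk)^{\mathrm{poly}(t/\epsilon)}$.*

**Proof:** Let $S$ be a uniformly random subset of the coordinates. We use the potential
$$\Psi(Q)=2H(X_S\mid S)-H(X)=I(X_S;X_{S^c}\mid S)\ge0.$$
The two parts are independent given the component, so $\Psi(P)\le\log k$. For any question $U$,
$$\mathrm{E}\,\Psi(Q^U)-\Psi(Q)=2I(U;X\mid S,X_S)-I(U;X)\le H(U).$$

Let $\widetilde X$ equal $2X$ on $S$ and zero elsewhere, and define
$$\Gamma(p)=\mathrm{Var}\,p(X)-6\,\mathrm{E}\big(p(\widetilde X)-p(X)\big)^2.$$
Suppose that $U$ has mean $\gamma p(X)$, with $|\gamma p|\le1/2$ on the cube. Predicting this mean by the clipped value of $\gamma p(\widetilde X)$ and using (3), as in Lemma 4, gives
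$$\mathrm{E}\,\Psi(Q^U)\le\Psi(Q)-\frac{\gamma^2}4\Gamma(p)-\frac12I(U;X).$$

This quadratic form $\Gamma$ can be estimated directly. With $\tau=(4n)^{-t}$, an eigenvector computation either finds a unit polynomial with $\Gamma(p)\ge\tau/2$, or shows that $\Gamma(p)\le\tau\|p\|^2$ for all $p$ of degree at most $t$.

We run the procedure of Section 5.1 with this test in step 5, with $A$ the identity, with no rescaling, and with $E=\{\ell\le W\}$. We take $b=B=0$, $\gamma=1/(4R^t)$ and $T=N^{O(t)}$ sufficiently large. The bounds on accidents, on information, on rejection by $W$ and on the number of rounds follow exactly as in Theorem 7.

It remains to show that $Q$ is $t$-concentrated when the procedure returns. For $s\le t$, the polynomial $z^s$ has norm at most $(1+\sqrt n)^s\le\tau^{-1/2}$. Hence
$$\mathrm{Var}(z^s)\le6\,\mathrm{E}\big((z+v)^s-z^s\big)^2+1,\qquad v=w\cdot(\widetilde X-X).$$
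The vector $\widetilde X-X$ consists of uniform signs and is independent of $X$. Thus $v$ is independent of $z$, and $\mathrm{E}v^{2j}\le2^jj!$.

Let $a=\|z\|_{2s}$, and suppose that $a>10s$. The binomial expansion gives
$$\|(z+v)^s-z^s\|_2\le a^s\sum_{j\ge1}\big(\sqrt2\,s/a\big)^j\le a^s/6.$$
Then $\mathrm{Var}(z^s)\le a^{2s}/2$, that is, $a^{2s}\le2(\mathrm{E}z^s)^2$. This is impossible for $s=1$, since $\mathrm{E}z=0$. It is also impossible for larger $s$ if $\|z\|_s\le5s$. By induction, $\|z\|_{2s}\le10s$ for $s=1,2,4,\dots,t$, and the claim follows by monotonicity of the norms. ∎

**Lemma 13** *For any $L,\delta>0$, there is a $t$ such that, if $\|z\|_j\le10j$ for all $j\le2t$, every $L$-Lipschitz function $\psi:\mathbb{R}\to[0,1]$ admits a polynomial $q$ of degree at most $t$ with $\mathrm{E}|\psi(z)-q(z)|\le\delta$.*

**Proof:** Suppose that there are counterexamples $(z_t,\psi_t)$ for arbitrarily large $t$. Along a subsequence, $\psi_t$ converges locally uniformly to some $\psi$, and $z_t$ converges in distribution and in all moments to some $z$. The limit has an exponential moment, so polynomials are dense in $L_2$ of its law. Choose $q$ with $\mathrm{E}|\psi(z)-q(z)|<\delta$. By uniform integrability, the same $q$ works for all large $t$ in the subsequence, which is a contradiction. ∎

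**Theorem 14** *For fixed $c,\epsilon>0$, halfspaces can be agnostically learned with error $\mathrm{opt}+\epsilon$ under any $c$-bounded mixture of $k$ product distributions, in time polynomial in $n$ and $k$.*

**Proof:** Let $f$ be the indicator of $w\cdot x\ge\theta$. Call the $m$ coordinates with the largest $|w_j|$ the *head*, and let $u$ be the restriction of $w$ to the others. If $u=0$, then $f$ is a polynomial of degree at most $m$.

Otherwise, we bound the probability that $|w\cdot X-\theta|\le\delta|u|$ under a single component.

- If all head weights are at least $\delta|u|$ in absolute value, it is $O(1/\sqrt{cm})$, by the Kolmogorov–Rogozin inequality.
- If not, all entries of $u$ are below $\delta|u|$ in absolute value. Conditioning on the head, the probability is $O(\delta/\sqrt c)$, by the Berry–Esseen theorem.

Choose $m$ and $\delta$, depending only on $c$ and $\epsilon$, so that both bounds are at most $\epsilon$. Let $\widetilde f$ be obtained from $f$ by linear interpolation across this band. Then $\mathrm{E}_P|f-\widetilde f|\le\epsilon$.

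For each assignment of the head, $\widetilde f$ is a $(1/\delta)$-Lipschitz function of $u\cdot x/|u|$. By Lemma 13, for some $t=t(c,\epsilon)$, each of these $2^m$ functions is within $2^{-m}\epsilon$ of a polynomial of degree at most $t$ under any $t$-concentrated $Q$. Multiplying by the indicators of the assignments and summing gives a polynomial of degree at most $m+t$ within $\epsilon$ of $\widetilde f$ in $L_1(Q)$.

We conclude by applying Lemma 8 to $\widetilde f$, with the pieces of Lemma 12 and $d=m+t$, then applying Lemma 9 and rescaling $\epsilon$. ∎

## 7 Conclusion

For every fixed accuracy, halfspaces can be agnostically learned under arbitrary Gaussian mixtures in time polynomial in the dimension and the number of components. The known lower bounds for estimating such mixtures therefore do not carry over to learning halfspaces under them.

Two limitations remain. The exponent in Theorem 10 is exponential in $\mathrm{poly}(1/\epsilon)$, whereas it is polynomial for a single Gaussian. On the hypercube, our decomposition holds for all product mixtures, but the learning guarantee requires probabilities bounded away from zero. We do not know whether either limitation can be removed.
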